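# On the ability of modulation spaces to absorb power nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modulation spaces $M^s_{p,1}(\mathbb R^d)$ are algebras on which the Schrödinger group is bounded, so they are well suited to dispersive equations with polynomial nonlinearities. Ruzhansky, Sugimoto and Wang asked whether they also accommodate non-polynomial powers $|u|^{\alpha-1}u$. The answer is known to be negative for $s=0$, while for $s>0$ sufficiently smooth nonlinearities are known to act.

We determine the critical power for all $d\ge1$, $s>0$ and $1\le p\le\infty$:
$$\alpha_*=\max\Big\{s+\frac{d-1}2,\ \ 1+\frac d{2s},\ \ \frac{s+d-1}{1+(d-1)/p},\ \ \frac{s+d}{s+d/p}\Big\}.$$
Above $\alpha_*$, the estimate $\||u|^{\alpha-1}u\|\lesssim\|u\|^\alpha$ holds. Below $\alpha_*$, a non-polynomial power does not even map the space into itself. For spectral Barron spaces on a ball, the critical power is the larger of the first two terms.

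The counterexamples start from a phenomenon found by Lee, Ge, Ma, Risteski and Arora in the study of neural networks: in high dimension, a function of $|x|^2$ can be very far from being a Barron function. We show how to reproduce this loss in any fixed dimension.

## 1 Introduction

To solve the nonlinear Schrödinger equation
$$i\partial_tu+\Delta u=\pm|u|^{\alpha-1}u\tag{1}$$
by iteration, one wants a space preserved by both the linear flow and the nonlinearity. When $\alpha$ is an odd integer, $M^s_{p,1}$ is such a space, because it is closed under products.

For other $\alpha$ the algebra property does not help. The norm is an $\ell^1$ sum over frequencies, and it is hard to see what a pointwise operation does to such a sum. The same difficulty arises for neural networks, where Barron's norm [Bar93] is an $L^1$ norm of a Fourier transform and the pointwise operation is an activation function.

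Ruzhansky, Sugimoto and Wang [RSW12] asked whether the power estimate survives for general $\alpha$. Without a weight it does not [BR16]. This leaves the weighted problem: exactly which powers act on $M^s_{p,1}$ when $s>0$?

### 1.1 Our work

We prove the power estimate for $\alpha>\alpha_*$ (Theorem 3.1) and give counterexamples for $\alpha<\alpha_*$ (Theorem 4.1). The estimate also fails at $\alpha=\alpha_*$ whenever the first or third term attains the maximum. We do not decide the endpoint in the remaining cases.

The estimate yields local well-posedness of (1) for non-polynomial powers (Corollary 3.2). The same method gives the critical Hölder exponent for arbitrary outer functions on Barron spaces (Theorem 4.3).

Our starting point is the separation theorem of Lee, Ge, Ma, Risteski and Arora [LGMRA17]. The function $|x|^2$ on $\mathbb R^D$ has a small Barron constant, because it is a sum of functions of one variable. They show that composing it with a sharply varying function makes the constant exponential in $D$. They also use a cutoff to make the lower bound independent of the extension outside the domain.

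With $D=d$, this kind of example gives the first term of $\alpha_*$. To get the second, we take $D$ much larger than $d$ and simulate the $D$ variables by widely separated frequencies. The other two terms come from placing different examples in different unit cubes. The upper bound shows that there are no further obstructions.

### 1.2 Related work

Only real-analytic functions act on the unweighted Wiener algebra [HKKR59]. Bhimani and Ratnakumar [BR16] proved the corresponding necessity for $M^0_{p,1}$.

Positive results for weighted modulation spaces $M^s_{p,q}$ are due to Sugimoto, Tomita and Wang [STW11], Reich and Sickel [RS16], and Kato, Sugimoto and Tomita [KST20]. The last of these treats $q\ge4/3$. The results of [RS16] include $q=1$, under strong smoothness assumptions on the outer function. To our knowledge, the critical power for $M^s_{p,1}$ with $s>0$ had not been determined.

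Weighted algebras on the circle were studied by Leblanc [Leb69] and Kobayashi and Sato [KS22]. In view of that work, we make no claim of novelty for the sufficiency of $\alpha>1+1/(2s)$ on the circle when $s\le1$. The complementary problem of *inner* composition is the subject of the Beurling–Helson theorem; see Ohrysko [Ohr26] for its sharp form.

Several of our tools have precedents. The radial example of [LGMRA17] builds on Eldan and Shamir [ES16], and the extra smoothness of radial Fourier transforms is classical. So is the use of lacunary frequencies as independent variables [Kah70]. Our upper bound uses Meyer's telescoping decomposition [Mey81], and its analysis near zeros is in the spirit of Bourdaud and Meyer [BM91].

**Organization of the paper.** Section 2 reduces the problem to Fourier series. Section 3 proves the estimate, and Section 4 shows that it is sharp. Standard facts and one technical proof are in the appendices.

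### 1.3 Notation and definitions

**Definition 1.1.** A function $G:\mathbb C\to\mathbb C$ is a **power of degree $\beta>0$** if it is $C^\infty$ away from $0$ and $G(\lambda z)=\lambda^\beta G(z)$ for $\lambda\ge0$. It is **singular** if its restriction to $\mathbb R$ is not a polynomial.

Thus $|z|^{\alpha-1}z$ is singular unless $\alpha$ is an odd integer. The activation $\max(0,y)^\alpha$ is the restriction of a singular power for every $\alpha>0$.

We give $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ its probability measure and write $\langle k\rangle=1+|k|$. A periodic function has *degree less than $N$* if its Fourier coefficients vanish for $|k|_\infty\ge N$. We write $\Delta_hg=g(\cdot+h)-g$. The $\ell^r$ quasi-norm is $\|\cdot\|_{\ell^r}$ for $0<r\le\infty$, and $p/0$ means $\infty$. Constants in $\lesssim$ may depend on the exponents, the dimensions, the outer function and fixed cutoffs. Throughout, $s>0$.

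## 2 Barron norms and modulation norms

**Definition 2.1.** Fix a nonzero Schwartz function $\varphi$. The space $M^s_{p,1}$ has norm
$$\|f\|_{M^s_{p,1}}=\int\langle\xi\rangle^s\Big\|\int f(y)\overline{\varphi(y-x)}e^{-i\xi\cdot y}\,dy\Big\|_{L^p(dx)}d\xi .$$
The **spectral Barron space** $\mathcal B^s$ consists of the functions on the unit ball for which
$$\|f\|_{\mathcal B^s}=\inf_g\int\langle\xi\rangle^s|\hat g(\xi)|\,d\xi$$
is finite, where $g$ ranges over extensions of $f$ to $\mathbb R^d$. Barron's original class corresponds to $s=1$.

Both spaces have periodic models. For a countable family $F=(F_Q)$ of functions on $\mathbb T^d$, put
$$\|F\|_{s,p}=\sum_{k\in\mathbb Z^d}\langle k\rangle^s\big\|(\hat F_Q(k))_Q\big\|_{\ell^p}.$$
For a single function we write $\|F\|_s$. Outer functions act on families componentwise. Given a power $H$ of degree $\alpha$, we study the inequality
$$\|H(F)\|_{s,p}\le C\|F\|_{s,p}^\alpha.\tag{2}$$

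**Lemma 2.2 (Localization).**

1. If (2) holds for all families, then $\|H(f)\|_{M^s_{p,1}}\lesssim\|f\|_{M^s_{p,1}}^\alpha$.
2. If no constant makes (2) true for all real families, then some real $f\in M^s_{p,1}$ has $H(f)\notin M^s_{p,1}$.

Both statements also hold with single functions in place of families and $\mathcal B^s$ in place of $M^s_{p,1}$.

*Proof.* Index families by $Q\in\mathbb Z^d$. For $\chi\in C_c^\infty((-\pi,\pi)^d)$, let $(C_\chi f)_Q$ be the periodization of $\chi\cdot f(\cdot+Q)$, and let
$$D_\chi F(x)=\sum_Q\chi(x-Q)F_Q(x-Q).$$
These maps are bounded between the two norms (Fact A.1).

For part 1, choose $\chi$ with $\sum_Q\chi(\cdot-Q)=1$, and choose $\tilde\chi$ equal to $1$ on its support. Then $H(f)=D_\chi H(C_{\tilde\chi}f)$.

For part 2, take disjoint balls $B_j\subset\{|x|<1/2\}$. Take real $\eta_j,\tilde\eta_j\in C_c^\infty(B_j)$ with $0\le\eta_j\not\equiv0$ and $\tilde\eta_j=1$ on the support of $\eta_j$.

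Inequality (2) still fails with $\eta_jH(F)$ on the left. Indeed, the norm is translation invariant, finitely many translates of $\eta_j$ sum to a positive smooth function, and multiplication by its reciprocal is bounded. By homogeneity we can therefore choose real families $F_j$ with
$$\|D_{\tilde\eta_j}F_j\|_{M^s_{p,1}}\le2^{-j},\qquad\|\eta_jH(F_j)\|_{s,p}\ge j\|C_{\eta_j}\|.$$
Put $f=\sum_jD_{\tilde\eta_j}F_j$. Then $C_{\eta_j}H(f)=\eta_jH(F_j)$, so the norm of $H(f)$ is at least $j$ for every $j$.

For $\mathcal B^s$, keep only $Q=0$. In part 1, take $\chi=\tilde\chi$ equal to $1$ on the ball and apply $C_\chi$ to an extension of $f$. In part 2, note that $C_{\eta_j}$ does not depend on the extension. ∎

## 3 Composition with a power

### 3.1 Main theorem

Let $\alpha_*=\alpha_*(d,s,p)$ be the maximum in the abstract. Given $\alpha$, put
$$\theta=\max\{1/2,\ 1-\alpha/p\}.$$
Rearranging the four inequalities shows that $\alpha>\alpha_*$ is equivalent to
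$$\alpha>s+(d-1)\theta\qquad\text{and}\qquad\alpha>1+d\theta/s.\tag{3}$$
We also put
$$\alpha_{\mathcal B}=\alpha_*(d,s,1)=\max\Big\{s+\frac{d-1}2,\ 1+\frac d{2s}\Big\}.$$

**Theorem 3.1 (Main theorem).** Let $H$ be a power of degree $\alpha$. If $\alpha>\alpha_*$, then for all complex-valued $f$,
$$\|H(f)\|_{M^s_{p,1}}\lesssim\|f\|_{M^s_{p,1}}^\alpha .$$
If $\alpha>\alpha_{\mathcal B}$, the same estimate holds in $\mathcal B^s$.

The proof is in Section 3.3. Note that $\alpha_*=\alpha_{\mathcal B}$ for $p\le2\alpha_{\mathcal B}$, and that $\alpha_*\to\infty$ as $s\to0$. For Barron's original class, the critical power is $1+d/2$.

### 3.2 Solving the Schrödinger equation

**Corollary 3.2.** If $p<\infty$ and $\alpha>\alpha_*+1$, then (1) is locally well-posed in $M^s_{p,1}$, with locally Lipschitz dependence on the initial data.

*Proof.* The first derivatives of $H(z)=|z|^{\alpha-1}z$ are powers of degree $\alpha-1>\alpha_*$. Apply Theorem 3.1 and the algebra property to
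$$H(u)-H(v)=\int_0^1DH(v+\tau(u-v))[u-v]\,d\tau .$$
This shows that $H$ is Lipschitz on bounded sets. The group $e^{it\Delta}$ is bounded on $M^s_{p,1}$ locally uniformly in $t$ [BO09], and it is strongly continuous because Schwartz functions are dense. The contraction principle now applies to Duhamel's formula. ∎

### 3.3 Proof of main theorem

Assume (3), so in particular $\alpha>1$. Define
$$\mu(\beta)=\min\{\beta+\theta,\ s\beta\}.$$
Then (3) says that $s+d\theta<\mu(\alpha)$. We also have
$$\mu(\beta-j)\ge\mu(\beta)-js\qquad(0\le j<\beta).\tag{4}$$
This is immediate for $s\ge1$, and for $s\le1$ we have $\mu(\beta)=s\beta$.

The first lemma converts bounds on size into bounds on Fourier sums.

**Lemma 3.3.** If $\|g_Q\|_{L^{1/\theta}}\le b_Q$ for all $Q$, then for every finite $\Gamma\subset\mathbb Z^d$,
$$\sum_{k\in\Gamma}\|\hat g(k)\|_{\ell^p}\le|\Gamma|^\theta\|b\|_{\ell^{p/\alpha}}.$$

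*Proof.* Let $r=1/(1-\theta)=\max(2,p/\alpha)$ and $u=\min(p,r)\ge p/\alpha$. By the inequalities of Hölder and Minkowski, the sum is at most
$$|\Gamma|^\theta\big\|\,\|\hat g_Q(k)\|_{\ell^u_Q}\big\|_{\ell^r_k}\le|\Gamma|^\theta\big\|\,\|\hat g_Q(k)\|_{\ell^r_k}\big\|_{\ell^u_Q}.$$
By Hausdorff–Young, the inner norm on the right is at most $b_Q$. Finally $\|b\|_{\ell^u}\le\|b\|_{\ell^{p/\alpha}}$. ∎

The second lemma controls $G(g)$ at frequencies well above the degree of $g$. It is proved in Appendix B.

**Lemma 3.4.** Let $G$ be a power of degree $\beta$, let $0<\varepsilon<1$, and let $\mu'<\mu(\beta)$. There is an integer $m$ such that, for all $W\ge2$, all functions $g$ of degree less than $W^{1-\varepsilon}$ and all coordinate vectors $e_i$,
$$\|\Delta^m_{e_i/W}G(g)\|_{L^{1/\theta}}\lesssim W^{-\mu'}\|g\|_s^\beta .$$

Taylor expansion produces powers of lower degree, so we prove a statement that covers all of them. The weight $w$ below records the factors already split off.

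**Proposition 3.5.** Let $G$ be a power of degree $0<\beta\le\alpha$. Suppose that
$$0\le a\le s,\qquad b\ge0,\qquad a-b+d\theta<\mu(\beta).\tag{5}$$
Let $N$ be a power of two, $F$ a family of degree less than $N$, and $w=(w_Q)$ a sequence of numbers. Then
$$\sum_{|k|_\infty<N}\langle k\rangle^a\big\|\widehat{wG(F)}(k)\big\|_{\ell^p}\lesssim N^b\,\|w\|_{\ell^{p/(\alpha-\beta)}}\|F\|_{s,p}^\beta.\tag{6}$$

*Proof.* We use induction on $\lceil\beta\rceil$. Normalize both norms on the right to be $1$. By Minkowski and Hölder, the numbers $v_Q=\|F_Q\|_s$ satisfy
$$\|wv^\beta\|_{\ell^{p/\alpha}}\le1.\tag{7}$$

Let $S_l$ be the part of $F$ with $|k|_\infty<2^l$, and let $\delta_l=S_{l+1}-S_l$. Then
$$\|\delta_l\|_{0,p}\le2^{-ls}t_l,\qquad\text{where }t_l=\|\delta_l\|_{s,p}\text{ and }\sum_lt_l\le1.$$
Write
$$G(F)=G(S_0)+\sum_{1\le2^l<N}E_l,\qquad E_l=G(S_{l+1})-G(S_l).$$
The family $G(S_0)$ is constant in $x$ and contributes $O(1)$ by (7).

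Fix a small $\varepsilon>0$, depending only on the exponents. Let $W_l$ be the least power of two that is at least $2^{(l+1)(1+\varepsilon)}$. We split the frequencies of $E_l$ at $W_l$.

*Frequencies $|k|_\infty\ge W_l$.* By (5), we can choose $\mu'<\mu(\beta)$ with $a+d\theta-\mu'=b-c$ for some $c>0$. Let $W\ge W_l$ be a power of two. If $W\le|k_i|<2W$, then $|e^{ik_i/W}-1|\gtrsim1$.

Apply Lemmas 3.3 and 3.4 to $w\Delta^m_{e_i/W}G(S_l)$ and $w\Delta^m_{e_i/W}G(S_{l+1})$ for each $i$, and use (7). The shell $W\le|k|_\infty<2W$ contributes $O(W^{b-c})$. Summing over $W_l\le W<N$ gives $O(N^bW_l^{-c})$, and the sum over $l$ is $O(N^b)$.

*Frequencies $|k|_\infty<W_l$.* A power of degree $\gamma\in(0,1]$ is globally $\gamma$-Hölder. Taylor's formula therefore writes $E_l$ as a remainder $R_l$ with $|R_l|\lesssim|\delta_l|^\beta$, plus finitely many terms
$$G_j(S_l)\,\delta_l^{\,j'}\,\overline{\delta_l}^{\,j-j'},\qquad1\le j<\beta,\quad0\le j'\le j.\tag{8}$$
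Here $G_j$, which also depends on $j'$, is a power of degree $\beta-j$.

By Lemma 3.3 and Hölder, $R_l$ contributes $O(W_l^{a+d\theta}2^{-ls\beta})$. Since $a+d\theta<b+s\beta$, these contributions sum to $O(N^b)$ when $\varepsilon$ is small. For $\beta\le1$ there are no terms (8), which proves the base case.

Now consider a term (8), multiplied by $w$. Expand its last $j$ factors in Fourier series. This gives a sum of terms $e^{i\zeta\cdot x}w'G_j(S_l)$ with $|\zeta|\lesssim2^l$. Each $w'$ is the componentwise product of $w$ with $j$ Fourier coefficients of $\delta_l$ or $\overline{\delta_l}$. By Hölder,
$$\sum\|w'\|_{\ell^{p/(\alpha-\beta+j)}}\le\|\delta_l\|_{0,p}^j\le2^{-ljs}t_l .$$

Only frequencies $\eta$ of $G_j(S_l)$ with $|\eta|_\infty<N'$ matter, where $N'\ge W_l$ is a power of two comparable to $W_l$. For these,
$$\langle\eta+\zeta\rangle^a\lesssim2^{la}\langle\eta\rangle^{\varepsilon a}.$$
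This is clear if $|\eta|\le2^l$. Otherwise it follows from $|\eta|\lesssim2^{l(1+\varepsilon)}\le2^l|\eta|^\varepsilon$.

Apply the induction hypothesis to $G_j$, $S_l$, $w'$ and $N'$, with
$$a'=\varepsilon a,\qquad b'=\frac{b+js-a}{1+\varepsilon}\ge0.$$
By (4) and (5), the required inequality $a'-b'+d\theta<\mu(\beta-j)$ holds at $\varepsilon=0$, and hence for small $\varepsilon$. The term (8) therefore contributes at most a constant times
$$2^{la}\,2^{-ljs}\,t_l\,(N')^{b'}\lesssim2^{lb}t_l\le N^bt_l .$$
Summing over $l$ proves (6). ∎

*Proof of Theorem 3.1.* Take $G=H$, $\beta=\alpha$, $a=s$, $b=0$ and $w=1$. Apply (6) to the partial Fourier sums of an arbitrary family $F$ of finite norm. Each component converges uniformly, so Fatou's lemma gives (2). Now use Lemma 2.2. For $\mathcal B^s$, take $p=1$ and a single component. ∎

## 4 Separation below the critical power

**Theorem 4.1.** Let $H$ be a singular power of degree $\alpha$. Suppose that
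$$\alpha\le s+(d-1)\theta\qquad\text{or}\qquad\alpha<1+d\theta/s .$$
Then some real $f\in M^s_{p,1}$ has $H(f)\notin M^s_{p,1}$. In particular this holds whenever $\alpha<\alpha_*$. The same statement holds for $\mathcal B^s$, with $\theta=1/2$ and $\alpha_{\mathcal B}$ in place of $\alpha_*$.

By Lemma 2.2, it suffices to disprove (2) for real inputs. Sections 4.2 and 4.3 do this for $\theta=1/2$, using single functions. Section 4.4 treats $\theta>1/2$.

### 4.1 Definition of the inner function

Fix a smooth real $2\pi$-periodic function $\psi$ with $\psi(u)=u^2$ for $|u|\le2$. On $\mathbb T^D$ define
$$P_D(y)=\sum_{i=1}^D\psi(y_i)-1,\qquad\Phi_D=H(P_D).$$
Near the unit sphere, $P_D(y)=|y|^2-1$. Thus $\Phi_D$ is a periodic version of the radial composition in [LGMRA17], with the singularity of $H$ in place of a narrow bump.

### 4.2 A lower bound for the radial composition

**Lemma 4.2.** For every $D\ge1$,
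$$\sum_{m\in\mathbb Z^D}\langle m\rangle^{\alpha-(D-1)/2}|\hat\Phi_D(m)|=\infty.$$

*Proof.* Fix an integer $N>\alpha$. The distribution $(H|_{\mathbb R})^{(N)}$ is nonzero and homogeneous, so it does not vanish near $0$. Hence there is $\omega\in C_c^\infty(-\frac12,\frac12)$ with $\kappa=\int H\omega^{(N)}\ne0$.

Let $\mathcal Ag(r)$ be the mean of $g$ over the sphere of radius $r$. For $t\ge1$ put
$$\Lambda_t(g)=t\int\omega^{(N)}(tu)\,\mathcal Ag(\sqrt{1+u})\,du .$$
This is integration against a smooth function supported near the unit sphere, so it can be applied termwise to an $L^2$ Fourier series. By homogeneity, $\Lambda_t(\Phi_D)=\kappa t^{-\alpha}$.

Fact A.2, used directly or after $N$ integrations by parts, gives
$$|\Lambda_t(e^{im\cdot y})|\lesssim\langle m\rangle^{-(D-1)/2}\min\{1,(\langle m\rangle/t)^N\}.$$
Summing over $t=1,2,4,\dots$ and using $0<\alpha<N$, we obtain
$$\sum_tt^\alpha|\Lambda_t(\Phi_D)|\lesssim\sum_m\langle m\rangle^{\alpha-(D-1)/2}|\hat\Phi_D(m)|.$$
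Every term on the left equals $|\kappa|$. ∎

With $D=d$, the lemma shows that $\|H(P_d)\|_s=\infty$ whenever $\alpha\le s+(d-1)/2$, although $P_d$ is smooth.

### 4.3 Simulating many variables in dimension $d$

We use two observations. First, for an integer $D\times d$ matrix $A$, a continuous $\Phi$ on $\mathbb T^D$ and $m\in\mathbb Z^D$, a change of variables gives
$$\int_{\mathbb T^D}\widehat{\Phi(A\,\cdot+\tau)}(A^{\mathsf T}m)\,e^{-im\cdot\tau}\,d\tau=\hat\Phi(m).\tag{9}$$

Second, let $K\ge3$ be odd, and consider $m=(m_1,\dots,m_n)\in(\mathbb Z^d)^n$ with $|m|_\infty<K/2$. Balanced base-$K$ expansions are unique, so the map
$$\pi(m)=\sum_{i=1}^nK^{i-1}m_i$$
is injective on these vectors. Moreover $|\pi(m)|\ge K^{n-1}/2$ if $m_n\ne0$.

Suppose that $\alpha<1+d/(2s)$ and that (2) holds for single real functions. Choose $n$ so large that
$$b:=\frac{nd-1}2-\alpha>\max\{0,\ (n-1)s(\alpha-1)\}.$$
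Let $D=nd$, and for $\tau\in(\mathbb T^d)^n$ put
$$f_\tau(x)=P_D(x+\tau_1,\ Kx+\tau_2,\ \dots,\ K^{n-1}x+\tau_n).$$
Then $\|f_\tau\|_s\lesssim K^{(n-1)s}$. Averaging (2) over $\tau$ and using both observations gives
$$K^{(n-1)s}\sum_{|m|_\infty<K/2,\ m_n\ne0}|\hat\Phi_D(m)|\lesssim K^{(n-1)s\alpha}.$$

The function $\Phi_D$ is symmetric in its variables. We may therefore replace the condition $m_n\ne0$ by $m\ne0$, at the cost of a factor $n$:
$$\sum_{0<|m|_\infty<K/2}|\hat\Phi_D(m)|\lesssim K^{(n-1)s(\alpha-1)}.$$
This holds for all odd $K\ge3$. Summing over dyadic shells gives $\sum_m\langle m\rangle^{-b}|\hat\Phi_D(m)|<\infty$, which contradicts Lemma 4.2.

### 4.4 Using many unit cubes

Now let $\theta=1-\alpha/p>1/2$. We build families whose components share their input frequencies but produce different output frequencies. The inputs then add in $\ell^p$, while the outputs add in $\ell^1$.

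**The case $\alpha<1+d\theta/s$.** For every $n$, there is $m\in\mathbb Z^n$ with all entries nonzero and $\hat\Phi_n(m)\ne0$. Otherwise $\partial_1\cdots\partial_n\Phi_n=0$ as a distribution. Near a point of the unit sphere with no zero coordinate, this derivative equals
$$2^ny_1\cdots y_n\,H^{(n)}(|y|^2-1).$$
So $(H|_{\mathbb R})^{(n)}$ would vanish near $0$, which is impossible for a singular power.

Fix such an $m$. For a large integer $L$, put $K=2L|m|_\infty+1$. For each $\gamma=(\gamma_1,\dots,\gamma_n)$ with $\gamma_i\in\{1,\dots,L\}^d$, let
$$F_\gamma(x)=\sum_{i=1}^n\psi(K^{i-1}\gamma_i\cdot x+\tau_{\gamma,i})-1.$$
By (9), we can choose the shifts so that $H(F_\gamma)$ has a coefficient of modulus at least $|\hat\Phi_n(m)|$ at the frequency $\pi(m_1\gamma_1,\dots,m_n\gamma_n)$. These $L^{nd}$ frequencies are distinct and have size at least $K^{n-1}/2$. Hence
$$\|H(F)\|_{s,p}\gtrsim L^{nd+(n-1)s}.$$

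To bound the input, expand $\psi$ in its Fourier series. Fix $i$, a Fourier index $u$, and one of the $L^d$ values of $\gamma_i$. The corresponding terms share a single frequency of size $O(|u|L^n)$, and their coefficient vector has $\ell^p$ norm at most $|\hat\psi(u)|L^{nd/p}$. Thus
$$\|F\|_{s,p}\lesssim L^{d+ns+nd/p}.$$

If (2) held, letting $L\to\infty$ would give $nd+(n-1)s\le\alpha(d+ns+nd/p)$. Letting $n\to\infty$ would then give $s+d\le\alpha(s+d/p)$. This says $\alpha\ge1+d\theta/s$, a contradiction.

**The case $\alpha\le s+(d-1)\theta$.** Here we replace the sphere by hyperplanes in many directions. Let $\chi(x)=\exp(-1/(1-|x|^2))$ on the unit ball and $\chi=0$ outside. For a unit vector $e$, let $f_e$ be the periodization of $\chi(x)\,e\cdot x$. Then $|\hat f_e(k)|\lesssim\langle k\rangle^{-s-d-1}$ uniformly in $e$, and $H(f_e)$ is the periodization of $\chi^\alpha H(e\cdot x)$.

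Write $k=\tau e+k'$ with $k'\perp e$. Then
$$\widehat{H(f_e)}(k)=(2\pi)^{-d}\int H(y)w(y)e^{-i\tau y}\,dy,\qquad w(y)=\int_{e^\perp}\chi^\alpha(ye+x')e^{-ik'\cdot x'}dx'.$$
For $|k'|\le1$, the functions $w$ are uniformly smooth and $\operatorname{Re}w(0)\gtrsim1$. By Fact A.3, the coefficient has modulus $\gtrsim|\tau|^{-\alpha-1}$ for all large $\tau$ of one fixed sign.

Let $\mathcal E_T$ be a $1/(2T)$-net of the unit sphere with $O(T^{d-1})$ points. If $T\le|k|<2T$, some $e\in\mathcal E_T$ gives $|k'|\le1$ and the required sign. So for large $T$,
$$\max_{e\in\mathcal E_T}|\widehat{H(f_e)}(k)|\gtrsim T^{-\alpha-1}.$$

Let $F$ consist of the functions $T^{-(d-1)/p}f_e$, where $e\in\mathcal E_T$ and $T$ runs over $J$ large powers of two. Then
$$\|F\|_{s,p}\lesssim J^{1/p},\qquad\|H(F)\|_{s,p}\gtrsim\sum_TT^{s+(d-1)\theta-\alpha}\ge J.$$
Since $\alpha/p<1/2$, inequality (2) fails as $J\to\infty$. This completes the proof of Theorem 4.1. ∎

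### 4.5 General outer functions

Let $C^\alpha$ denote the functions on $\mathbb C$ whose derivatives of order less than $\alpha$ are bounded, and whose derivatives of order $\lceil\alpha\rceil-1$ are Hölder of exponent $\alpha-\lceil\alpha\rceil+1$.

**Theorem 4.3.** Put $\alpha_0=(s+d/2)/\min(1,s)$. If $\alpha>\alpha_0$, every $h\in C^\alpha$ maps $\mathcal B^s$ into itself by composition. If $\alpha<\alpha_0$, some $h\in C^\alpha$ does not.

*Proof.* For sufficiency, rescale the argument of $h$ so that the periodic input has norm at most $1$. Run the proof of Proposition 3.5 for a single function, with $G\in C^\beta$, $\theta=1/2$ and $\mu(\beta)=\beta\min(1,s)$. Inequality (4) and Taylor's formula remain valid. Only Lemma 3.4, for $\|g\|_s\le1$, needs a new proof.

Put $V=W^{1-\varepsilon}$ and mollify $G$ at scale $\rho=V^{-\min(1,s)}$, using a kernel with enough vanishing moments. The error is $O(\rho^\beta)$, and the $l$th derivatives of the mollified function are $O(\rho^{-l})$. Since $|\partial_i^jg|\le\rho V^j$ for $j\ge1$, the chain rule bounds the $m$th difference by $O(V^{-\mu(\beta)}+W^{-\varepsilon m})$. Decreasing $\varepsilon$ and then increasing $m$ gives the lemma.

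For necessity when $s\le1$, apply Theorem 4.1 to $|z|^{\alpha'}$ with a non-integer $\alpha'\in(\alpha,\alpha_0)$. Then cut this function off outside the range of the counterexample.

When $s>1$, suppose that every $h\in C^\alpha$ acts. The closed graph theorem, applied to $h\mapsto h(|x|^2)$, gives $\|e^{it|x|^2}\|_{\mathcal B^s}\lesssim t^\alpha$ for $t\ge1$.

Let $\eta\ge0$ be a nonzero smooth function supported in an annulus inside the unit ball. The Fourier transform of $\eta e^{-it|x|^2}$ is $O(t^{-d/2})$ everywhere. By non-stationary phase it decays faster than any power of $t$ on $|\xi|\le ct$. It is therefore $O(t^{-s-d/2}\langle\xi\rangle^s)$. Pairing with an arbitrary extension of $e^{it|x|^2}$ gives $\int\eta\lesssim t^{\alpha-s-d/2}$, so $\alpha\ge\alpha_0$. ∎

## 5 Conclusion

We have found the critical power for every weighted space $M^s_{p,1}$ and every spectral Barron space. For small $s$, it is governed by the high-dimensional separation between Barron functions and their compositions, even when $d=1$.

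Three questions remain. Does the estimate hold at $\alpha=1+d\theta/s$ when this exceeds $s+(d-1)\theta$? What is the critical power for $M^s_{p,q}$ with $1<q<2$? Can the extra unit in Corollary 3.2 be removed if one asks only for continuous dependence on the data?

## A Background from Fourier analysis

**Fact A.1.** For $\chi\in C_c^\infty((-\pi,\pi)^d)$ and $1\le p\le\infty$,
$$\|C_\chi f\|_{s,p}\lesssim\|f\|_{M^s_{p,1}},\qquad\|D_\chi F\|_{M^s_{p,1}}\lesssim\|F\|_{s,p}.$$

These are the bounds for the Gabor analysis and synthesis operators [Grö01, §12.2]. The analogous bounds for $Q=0$ and the norm $\int\langle\xi\rangle^s|\hat g|$ follow from the rapid decay of $\hat\chi$ and $\langle\xi+\eta\rangle\le\langle\xi\rangle\langle\eta\rangle$.

**Fact A.2** ([Ste93, Ch. VIII])**.** The mean of $e^{i\xi\cdot y}$ over the sphere of radius $r$ in $\mathbb R^D$ is $j_D(r|\xi|)$, where $|j_D^{(l)}(u)|\lesssim(1+u)^{-(D-1)/2}$ for each $l\ge0$ and all $u\ge0$.

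**Fact A.3.** Let $H$ be a singular power of degree $\alpha$. There are constants $c_\pm$, not both zero, such that
$$\int H(y)w(y)e^{-i\tau y}\,dy=c_\pm w(0)|\tau|^{-\alpha-1}+O(|\tau|^{-\alpha-2})\qquad(\tau\to\pm\infty),$$
uniformly over $w$ supported in $[-1,1]$ with uniform bounds on each derivative.

Indeed, the Fourier transform of $H|_{\mathbb R}$ is homogeneous of degree $-\alpha-1$, so it equals $c_\pm|\tau|^{-\alpha-1}$ on the two half-lines. If both constants vanished, $H|_{\mathbb R}$ would be a polynomial. Convolving with the Schwartz function $\hat w$ gives the expansion.

## B Omitted proof in Section 3

*Proof of Lemma 3.4.* Decreasing $\varepsilon$ only weakens the hypothesis, so we may assume $(1-\varepsilon)\mu(\beta)>\mu'$. Put $V=W^{1-\varepsilon}$ and choose $m$ with $\varepsilon m\ge\mu(\beta)$.

By homogeneity, assume $\|g\|_s\le1$. Restricting to a coordinate line increases neither the norm nor the degree, so by Fubini we may take $d=1$. Then
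$$|g^{(j)}|\le1\quad(j\le s),\qquad|g^{(j)}|\le V^{j-s}\quad(j\ge s).\tag{10}$$

On the unit disc, write $G=\sum_\rho G_\rho$ over dyadic $\rho\le4$. Here $G_\rho$ is supported in $\rho/4\le|z|\le\rho$ and satisfies $|D^lG_\rho|\lesssim\rho^{\beta-l}$. The terms with $\rho\le V^{-s}$ have total size $O(V^{-s\beta})$, which is acceptable.

Fix $\rho>V^{-s}$. For $1\le j\le m$, call $x$ **$j$-bad** if
$$|g(x)|\le\rho\qquad\text{and}\qquad|g^{(j)}(x)|>\eta_j:=\rho V^j.$$
By (10), such points exist only if $j<s$ and $\eta_j<1$. In particular they require $s>1$ and $\rho<1/V$.

At a point that is not bad for any $j$, the chain rule gives $|(G_\rho\circ g)^{(m)}|\lesssim\rho^\beta V^m$. So if $[x,x+m/W]$ contains no bad point,
$$|\Delta^m_{1/W}G_\rho(g)(x)|\lesssim\rho^\beta W^{-\varepsilon m}.$$
For all other $x$ we use the trivial bound $O(\rho^\beta)$.

*Claim.* The $j$-bad points are covered by $O(\eta_j^{-1/(s-j)})$ intervals of length $O(1/V)$.

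Put $\sigma=s-j>0$. At a $j$-bad point, one of $\gamma=\operatorname{Re}g$ and $\gamma=\operatorname{Im}g$ satisfies $|\gamma|\le\rho$ and $|\gamma^{(j)}|>\eta_j/2$. Fix this choice of $\gamma$.

Split the circle into $O(\eta_j^{-1/\sigma})$ intervals of length at most $c\eta_j^{1/\sigma}$. Apply the inequality
$$\Big|e^{iu}-\sum_{0\le l<\sigma}\frac{(iu)^l}{l!}\Big|\lesssim|u|^\sigma$$
to the Fourier series of $\gamma^{(j)}$. For small $c$, it shows that on each interval $\gamma^{(j)}$ is within $\eta_j/8$ of a real polynomial $q$ of degree less than $\sigma$.

Within that interval, the set $\{|q|\ge\eta_j/4\}$ contains the points under consideration. It is a union of $O(1)$ intervals $I$, on each of which $|\gamma^{(j)}|\ge\eta_j/8$. By Rolle's theorem, $\gamma$ takes each value at most $j$ times on $I$. Hence $I\cap\{|\gamma|\le\rho\}$ has $O(1)$ components.

If a component has length $\ell$, the $j$th difference of $\gamma$ with step $\ell/j$ gives $(\ell/j)^j\eta_j/8\le2^j\rho$. Thus $\ell\lesssim1/V$, which proves the claim.

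Since $1/W\le1/V$, the set of $x$ for which $[x,x+m/W]$ contains a $j$-bad point has measure at most a constant times
$$V^{-1}\eta_j^{-1/(s-j)}=(\rho V^s)^{-1/(s-j)}\le(\rho V^s)^{-1/(s-1)}.$$
It follows that
$$\|\Delta^m_{1/W}G_\rho(g)\|_{L^{1/\theta}}\lesssim\rho^\beta W^{-\varepsilon m}+\rho^\beta(\rho V^s)^{-\theta/(s-1)},$$
where the second term is present only if $s>1$ and $V^{-s}<\rho<V^{-1}$.

That term is monotone in $\rho$, and its values at the two endpoints are $V^{-s\beta}$ and $V^{-\beta-\theta}$. It is therefore at most $V^{-\mu(\beta)}$. Summing over $\rho$ gives
$$\|\Delta^m_{1/W}G(g)\|_{L^{1/\theta}}\lesssim W^{-\varepsilon m}+(1+\log V)\,V^{-\mu(\beta)}\lesssim W^{-\mu'}.\qquad∎$$
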